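\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\cpc}{\operatorname{cap}}

\begin{document}
\title{Sharp growth and integrability exponents for monotone BSDEs under $G$-framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
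\maketitle

\begin{abstract}
In this paper, we determine how far the linear growth condition can be relaxed for BSDEs driven by a one-dimensional $G$-Brownian motion. The generator $f$ is Lipschitz in $z$, and monotone and locally uniformly continuous in $y$. As in recursive control problems, $f(t,y,0)$ differs from a deterministic monotone function by at most a $p$-integrable process. For terminal values in $L^p_G$, $p>1$, and growth of order $q>1$ in $y$, all such equations are solvable in the usual spaces if and only if $q<p$. The critical order of moments in the a priori estimates is $p/q$ for $K$ and $2p/(2+(q-1)(2-p)^+)$ for $Z$. Without any growth condition, $Z$ has an a priori estimate exactly when $p>2$. The counterexamples use smooth generators depending on $y$ alone. One of them has a non-increasing generator, a terminal value with all moments, and no solution in the usual spaces. Thus Pardoux's theorem on generators of general growth fails under $G$-expectation.
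\end{abstract}

\textbf{Key words}: $G$-Brownian motion; Backward SDEs; Monotonicity condition; Sharp estimates

\textbf{MSC-classification}: 60G65, 60H10, 93E20

\section{Introduction}\label{sec1}

Nonlinear BSDEs with Lipschitz generators were solved by Pardoux and Peng \cite{PP90} in 1990. Later it turned out that a one-sided Lipschitz bound in $y$, called the monotonicity condition, is enough, and that the growth in $y$ then plays no role. By Pardoux \cite{Pardoux99} for $p=2$ and Briand et al.\ \cite{BDHPS03} for $p>1$, data in $L^p$ give a solution $(Y,Z)$ with moments of order $p$, however fast the generator decreases.

Under volatility uncertainty there is a third unknown. Hu et al.\ \cite{HJPS1,HJb} developed the Lipschitz theory of the $G$-BSDE
\begin{equation}\label{GBSDE}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s-(K_T-K_t),
\end{equation}
in which $K$ is a non-increasing $G$-martingale. Monotone generators of linear growth were treated by Song \cite{Song2019} and, for second-order BSDEs, by Possama\"{\i} \cite{POD13}. Li and Zhang \cite{LZ26} allow the coefficient of $|y|$ in the growth bound to depend on time. Popier and Zhou \cite{PZ19} solve second-order BSDEs with growth $|y|^q$ by asking for $q$ times as many moments of the data, and they leave weaker assumptions for further research.

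Recently, Tang \cite{Tang25} extended the recursive control problem of Hu and Ji \cite{HJ17} to monotone generators. Assumption (B4) of \cite{Tang25} is linear growth in $y$. It enters the estimate of $(Z,K)$ in Proposition A.2 of that paper, whose dynamic programming principle uses a backward semigroup acting on all terminal values in $\bigcup_{\epsilon>0}L_G^{2+\epsilon}$. The classical theory suggests that (B4) is only technical. We show that it is not, and we compute the cost of relaxing it.

We take $B$ one-dimensional and, as in the proofs of \cite{Tang25}, we omit the $d\qv$ term of the generator. We keep a structural feature of that paper: since the Lipschitz constant in the state does not depend on $y$, the random function $f(t,y,0)$ stays within a $p$-integrable process of a deterministic one. The precise assumptions are {\bf (H1)}--{\bf (H3)} in Section \ref{sec3}. For $p>1$ and $q\ge1$, set
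\begin{equation}\label{exponents}
\zeta(p,q):=\frac{2p}{2+(q-1)(2-p)^+},\qquad q_*:=\min\Big\{q,\,1+\frac qp\Big\}.
\end{equation}
For this class of generators and $\xi\in L^p_G$, Theorems \ref{thm-est}, \ref{thm-ex} and \ref{thm-sharp} give the following.
\begin{enumerate}
\item[(a)] Under growth of order $q>1$, the $r$-th moment of $K_T$ has an a priori bound for $r<p/q$, and that of $(\int_0^T|Z_t|^2dt)^{1/2}$ for $r<\zeta(p,q)$. Both bounds fail above these exponents. All equations of the class are solvable if and only if $q<p$.
\item[(b)] With no growth condition, $Z$ has a priori bounds of all orders $r<p$ if $p>2$. If $p\le2$, it has none of any positive order.
\item[(c)] For non-increasing generators $f(y)$ with $f(0)=0$, statement (a) holds with $q_*$ in place of $q$ in the exponents and in the solvability criterion.
\item[(d)] Every non-decreasing growth bound that is not dominated by a polynomial admits a smooth non-increasing $f(y)$ and a terminal value with all moments for which \eqref{GBSDE} has no solution.
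\end{enumerate}
Solutions are always understood in the spaces $\mathfrak S_G^\alpha(0,T)$, $\alpha>1$, of \cite{HJPS1}. We do not decide whether the estimates hold at the critical exponents themselves.

The sufficiency of $p/q$ is the analogue for $G$-BSDEs of the result of \cite{PZ19}. Our contributions are the estimates of $Z$, the exponent $q_*$, and the counterexamples. The closest earlier phenomenon we know concerns reflected BSDEs. Klimsiak \cite{K12} characterized their solvability in $L^p$ by a condition linking the generator to the obstacle, and gave an example in which the reflecting process has no moments. Our examples have no obstacle, and the same generators cause no loss of integrability when the volatility is known.

There are two difficulties. First, the usual estimate of $Z$ comes from It\^o's formula for $|Y|^2$ and involves $K$, so it only reaches the exponent $2p/(1+q)$. We cut the range of $Y$ into layers by solutions of ordinary differential equations, and show that $Y$ can only enter a thin part of a layer in which the generator is large. The estimate in one layer is modelled on the truncation method of Boccardo and Gallou\"et \cite{BG89}. Second, a counterexample must keep $Y$ in a region of strong drift under one measure, while $\xi$ remains small in $L^p$ under every measure. We construct it forward in time. As long as the volatility is minimal, $K$ offsets the drift. Once the volatility has risen, a fast martingale sends $Y$ either below the region or, with small probability, far into it.

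The rest of the paper runs as follows. Section \ref{sec2} collects the tools from $G$-expectation theory. Section \ref{sec3} contains the estimates and the existence theorem, and Section \ref{sec4} the counterexamples. In Section \ref{sec5}, we apply them to the backward semigroup of \cite{Tang25}. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec2}

This section fixes the notation and states the known results that we use. We refer to \cite{P19,DHP11,HJPS1} for background.

\subsection{$G$-expectation}
Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R)$, with filtration $(\F_t)$, and let
\[
G(a)=\tfrac12(\os^2a^+-\us^2a^-),\qquad 0<\us<\os .
\]
We write $\E$ and $\E_t$ for the $G$-expectation and its conditional version. The space $L_{ip}(\Omega_t)$ consists of the bounded Lipschitz functions of finitely many $B_s$, $s\le t$, and $L^\alpha_G(\Omega_t)$ is its completion under $\E[|\cdot|^\alpha]^{1/\alpha}$. Let $\Pc$ be the set of laws under which $B$ is a martingale with $\us^2dt\le d\qv_t\le\os^2dt$. We denote by $P_0\in\Pc$ the law under which $B/\us$ is a standard Brownian motion.

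\begin{theorem}[\cite{DHP11,DNS12}]\label{thm-rep}
The set $\Pc$ is convex and weakly compact. For $X\in L^1_G(\Omega_T)$, the map $P\mapsto E_P[X]$ is continuous on $\Pc$ and its maximum is $\E[X]$. If $X_n\in L^1_G(\Omega_T)$ and $X_n\downarrow X$, then $\E[X_n]\downarrow\sup_{P\in\Pc}E_P[X]$.
\end{theorem}

We extend $\E$ to non-negative measurable $X$ by $\E[X]=\sup_{P\in\Pc}E_P[X]$, and put $\cpc(A)=\E[\one_A]$. Relations between random variables hold quasi-surely (q.s.), that is, outside a set of capacity zero. For $r>0$, let
\[
\|X\|_r=\E[|X|^r]^{1/r},\qquad \|Y\|_{S^r}=\Big\|\sup_{t\le T}|Y_t|\Big\|_r,\qquad 
\|Z\|_{H^r}=\Big\|\Big(\int_0^T|Z_t|^2dt\Big)^{1/2}\Big\|_r .
\]
For $\alpha\ge1$, the spaces $M^\alpha_G(0,T)$ and $H^\alpha_G(0,T)$ are the completions of the adapted step processes with coefficients in $L_{ip}$ under $\E[\int_0^T|\cdot|^\alpha dt]^{1/\alpha}$ and $\|\cdot\|_{H^\alpha}$. The space $S_G^\alpha(0,T)$ is the completion under $\|\cdot\|_{S^\alpha}$ of the bounded Lipschitz functions of $(t,B_{t_1\wedge t},\dots,B_{t_n\wedge t})$.

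Let $1\le\alpha<\alpha'$. By H\"older's inequality, a sequence that is bounded for $\|\cdot\|_{\alpha'}$ and tends to $0$ in capacity tends to $0$ for $\|\cdot\|_\alpha$. By truncation, an element of $L^1_G$ with finite norm $\|\cdot\|_{\alpha'}$ belongs to $L^\alpha_G$.

Under each $P\in\Pc$, the $G$-stochastic integrals coincide with the classical ones. For $\eta\in M_G^1(0,T)$, the process
\begin{equation}\label{Kform}
\int_0^t\eta_sd\qv_s-2\int_0^tG(\eta_s)ds
\end{equation}
is a non-increasing $G$-martingale, see \cite{P19}. The next lemma is essentially contained in \cite{STZ11,Song11}; a short proof is given in the Appendix.

\begin{lemma}\label{lem-cond}
Let $X\in L^1_G(\Omega_T)$, $P\in\Pc$ and $t\in[0,T]$.
\begin{enumerate}
\item[(i)] $E_P[X|\F_t]\le\E_t[X]$, $P$-a.s.
\item[(ii)] There is $P'\in\Pc$ with $P'=P$ on $\F_t$ and $E_{P'}[X]=E_P[\E_t[X]]$.
\item[(iii)] The process $(\E_s[X])_{s\le T}$ has a version with continuous paths. If $X\ge0$ and $\lambda>0$, then $\cpc(\sup_s\E_s[X]>\lambda)\le\E[X]/\lambda$.
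\end{enumerate}
\end{lemma}

\subsection{$G$-BSDEs}
A triple $(Y,Z,K)$ belongs to $\mathfrak S_G^\alpha(0,T)$ if $Y\in S_G^\alpha(0,T)$, $Z\in H^\alpha_G(0,T)$, and $K$ is a non-increasing $G$-martingale with $K_0=0$ and $K_T\in L_G^\alpha(\Omega_T)$. By a \emph{solution} of \eqref{GBSDE} we mean a triple that satisfies the equation and belongs to $\mathfrak S_G^\alpha(0,T)$ for some $\alpha>1$.

\begin{theorem}[\cite{HJPS1}]\label{thm-lip}
Let $p>1$ and $\xi\in L^p_G(\Omega_T)$. Suppose that $f$ is uniformly Lipschitz in $(y,z)$ and that $f(\cdot,y,z)\in M^p_G(0,T)$ for all $(y,z)$. Then \eqref{GBSDE} has a unique solution, which lies in $\mathfrak S^\alpha_G(0,T)$ for all $1<\alpha<p$.
\end{theorem}

All our comparison arguments use the following variant of the standard estimate for $Y$. It is also proved in the Appendix.

\begin{lemma}\label{lem-one}
Let $U$ be a continuous adapted process on $[t,T]$ such that $\|\sup_s|U_s|\|_\alpha<\infty$ for some $\alpha>1$ and
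\[
dU_s=-g_sds+V_sdB_s+dK_s-dK'_s .
\]
Here $K$ and $K'$ are continuous, adapted and non-increasing, and $K$ is a $G$-martingale. Assume that
\[
g_s\le\mu U_s+L|V_s|+g^0_s\quad\text{on }\{U_s>0\},
\]
with constants $\mu,L\ge0$ and an adapted process $g^0\ge0$. Let $\kappa>1$, $0\le\eta\in L_G^\kappa(\Omega_T)$ and $A\in\F_t$. If $U_T^++\int_t^Tg_s^0ds\le\eta$ on $A$, then
\[
U_t\le C\,\E_t[\eta^\kappa]^{1/\kappa}\quad\text{on }A,
\]
where $C$ depends only on $\kappa,\mu,L,T,G$. If $\mu=L=0$, this also holds with $\kappa=C=1$.
\end{lemma}

\section{$G$-BSDEs with superlinear growth}\label{sec3}

In this section, we prove the positive results.

\subsection{Assumptions and statements}
Fix $p>1$, put $p'=p/(p-1)$, and let $L,\mu\ge0$. We consider the following conditions on $\xi$ and on $f:[0,T]\times\Omega_T\times\R\times\R\to\R$.
\begin{enumerate}
\item[{\bf (H1)}] $\xi\in L^p_G(\Omega_T)$ and $f(\cdot,y,z)\in M^p_G(0,T)$ for all $(y,z)$. For every $N$, there is a finite modulus of continuity $\varpi_N$ such that $|f(t,y,z)-f(t,y',z)|\le\varpi_N(|y-y'|)$ whenever $|y|,|y'|\le N$.
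\item[{\bf (H2)}] $|f(t,y,z)-f(t,y,z')|\le L|z-z'|$, and $y\mapsto f(t,y,z)-\mu y$ is non-increasing.
\item[{\bf (H3)}] There are $0\le h\in M^p_G(0,T)$ and a continuous deterministic function $f_0$, with $f_0(t,0)=0$ and $y\mapsto f_0(t,y)-\mu y$ non-increasing, such that
\[
|f(t,y,0)-f_0(t,y)|\le h_t\quad\text{for all }y\in\R .
\]
\end{enumerate}
The growth condition is one-sided. No bound is imposed as $y\to-\infty$.
\begin{enumerate}
\item[{\bf (H4)}] For some $q\ge1$, we have $f_0(t,y)\ge-L(1+y^q)$ for all $y\ge0$.
\end{enumerate}
We also single out a special case.
\begin{enumerate}
\item[{\bf (H5)}] $f=f_0$ is a non-increasing function of $y$ alone, and $\mu=0$.
\end{enumerate}
Put $\bar q=q_*$ when {\bf (H5)} is assumed, and $\bar q=q$ otherwise. The size of the data is measured by the continuous process
\[
m_t:=\Big(1+\E_t\Big[|\xi|^p+\int_0^Th_s^pds\Big]\Big)^{1/p},\qquad m^*:=\sup_{t\le T}m_t .
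\]
Lemma \ref{lem-cond}(iii) and H\"older's inequality give
\begin{equation}\label{weak}
\cpc(m^*>\ell)\le(m_0/\ell)^p,\qquad \|m^*\|_r\le C_{p,r}\,m_0\quad(r<p),\qquad \int_0^th_sds\le T^{1/p'}m_t .
\end{equation}

\begin{remark}\label{rem-uniq}
Under {\bf (H2)}, uniqueness holds locally. Suppose that two triples solve \eqref{GBSDE} on $[t_0,T]$ and that their terminal values agree on $A\in\F_{t_0}$. Lemma \ref{lem-one} with $\eta=0$ shows that their first components agree on $[t_0,T]\times A$. By uniqueness of the semimartingale decomposition under each $P$, the same holds for $Z$ and for the increments of $K$.
\end{remark}

\begin{theorem}\label{thm-est}
Assume {\bf (H1)}--{\bf (H3)}, and let $(Y,Z,K)$ be a solution of \eqref{GBSDE}.
\begin{enumerate}
\item[(i)] For $0<r<p$, we have $\|Y\|_{S^r}\le Cm_0$. If $p>2$, then also $\|Z\|_{H^r}\le Cm_0$. The constant depends only on $p,r,L,\mu,T,G$.
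\item[(ii)] If {\bf (H4)} holds, then
\begin{align*}
\|Z\|_{H^r}&\le Cm_0^{\bar q}&&\text{for }0<r<\zeta(p,\bar q),\\
\|K_T\|_r+\Big\|\int_0^T|f(t,Y_t,Z_t)|dt\Big\|_r&\le Cm_0^{\bar q}&&\text{for }0<r<p/\bar q .
\end{align*}
Here $C$ depends in addition on $q$ and, when {\bf (H5)} is used, on $f$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-ex}
Assume {\bf (H1)}--{\bf (H4)} and $\bar q<p$. Then \eqref{GBSDE} has a unique solution, which belongs to $\mathfrak S_G^\alpha(0,T)$ for all $1<\alpha<p/\bar q$.
\end{theorem}

The change of unknowns $(e^{\mu t}Y_t,e^{\mu t}Z_t,\int_0^te^{\mu s}dK_s)$ replaces $f$ by $e^{\mu t}f(t,e^{-\mu t}y,e^{-\mu t}z)-\mu y$, see \cite[Lemma 3.6]{Tang25}. It preserves {\bf (H1)}--{\bf (H4)} up to constants. For the rest of this section we therefore take $\mu=0$ and write $\phi=-f_0$. Thus $\phi(t,\cdot)$ is non-decreasing, $\phi(t,0)=0$, and
\begin{equation}\label{fphi}
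|f(t,y,z)+\phi(t,y)|\le h_t+L|z| .
\end{equation}

\subsection{A priori estimates}
Throughout this subsection, {\bf (H1)}--{\bf (H3)} hold and $(Y,Z,K)$ is a solution. For $\lambda>0$, let $w^\lambda$ solve
\[
w_t^\lambda=\lambda+\int_t^T\big(\lambda-\phi(s,w_s^\lambda)\big)ds .
\]
A local solution starting from $T$ exists by Peano's theorem. It cannot reach $0$, since $\lambda-\phi(s,0)>0$. Hence $\phi(s,w^\lambda_s)\ge0$, the solution is global, and
\begin{equation}\label{wbounds}
0<w^\lambda\le(1+T)\lambda,\qquad\int_0^T\phi(t,w_t^\lambda)dt\le(1+T)\lambda,\qquad\int_0^T|\dot w^\lambda_t|dt\le(1+2T)\lambda .
\end{equation}
These bounds do not involve the growth of $\phi$.

\begin{lemma}\label{lem-bar}
Let $1<\beta<p$. There are constants $C_0,C>0$, independent of $\phi$ and $\lambda$, such that
\[
|Y_t|\le C_0m_t,\qquad Y_t-w^\lambda_t\le Cm_t^\beta\lambda^{1-\beta},\qquad t\in[0,T].
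\]
\end{lemma}
\begin{proof}
For the first bound, apply Lemma \ref{lem-one} to $U=Y$ and to $U=-Y$, with $g^0=h$, $\kappa=p$ and $\eta=|\xi|+\int_0^Th_sds$. For the second, take $U=Y-w^\lambda$. On $\{U_s>0\}$, \eqref{fphi} and the monotonicity of $\phi$ give
\[
g_s=f(s,Y_s,Z_s)+\phi(s,w^\lambda_s)-\lambda\le L|Z_s|+(h_s-\lambda)^+ .
\]
We use $\kappa=p/\beta$ and $\eta=(\xi-\lambda)^++\int_0^T(h_s-\lambda)^+ds$. Since $((x-\lambda)^+)^\kappa\le|x|^p\lambda^{\kappa-p}$, we get $U_t\le C(m_t^p\lambda^{\kappa-p})^{1/\kappa}$, which is the claim.
\end{proof}

For $\ell\ge m_0$, set $\tau_\ell=\inf\{t:m_t>\ell\}\wedge T$. The next lemma is the main estimate of this section.

\begin{lemma}\label{lem-layer}
Let $1<\beta<p$ with $\beta\ne2$, and let $n\ge1$. Suppose that $D\ge\ell\ge m_0$ are constants with $\int_0^{\tau_\ell}\phi^+(t,Y_t)dt\le D$. Then
\[
\Big\|\int_0^{\tau_\ell}|Z_t|^2dt\Big\|_n\le C\ell^2(D/\ell)^{(2-\beta)^+},
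\]
where $C$ depends only on $p,\beta,n,L,T,G$.
\end{lemma}
\begin{proof}
Fix $P\in\Pc$ and an integer $J\ge1$ with $D\le2^J\ell\le2D$. Define
\[
v^0=-2C_0\ell,\qquad v^j=w^{2^j\ell}\quad(1\le j\le J),\qquad v^{J+1}=+\infty .
\]
For $0\le j\le J$, put $X^j=Y\wedge v^{j+1}-v^j$. By Lemma \ref{lem-bar} and \eqref{wbounds}, there is a constant $C_1$ such that, on $[0,\tau_\ell]$,
\[
X^j\le d_j:=C_1\ell\,2^{j(1-\beta)},\qquad |X^j|\le C2^j\ell .
\]
By Tanaka's formula, $dX^j=\one_{\{Y\le v^{j+1}\}}ZdB+dA^j$, where $A^j$ has finite variation. The local time and $K$ both make non-positive contributions to $A^j$. Hence \eqref{fphi} gives $dA^j_t\le(a^j_t+L|Z_t|)dt$ with
\[
a^j_t=\phi^+(t,Y_t\wedge v_t^{j+1})+h_t+|\dot v^j_t|+|\dot v_t^{j+1}|,
\]
where $\dot v^{J+1}:=0$. We have $\int_0^{\tau_\ell}a_t^jdt\le C2^j\ell$. For $j<J$ this follows from \eqref{weak} and \eqref{wbounds}, and for $j=J$ we also use $D\le2^J\ell$.

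The function $H_j(x)=d_jx-\frac12(x^+)^2$ has a Lipschitz derivative, and $0\le H_j'\le d_j$ on $(-\infty,d_j]$. It\^o's formula for $H_j(X^j)$ yields, for every stopping time $\tau\le\tau_\ell$,
\begin{align*}
\frac12\int_0^\tau\one_{\{v^j<Y\le v^{j+1}\}}|Z|^2d\qv
&=H_j(X^j_0)-H_j(X^j_\tau)+\int_0^\tau H_j'(X^j)dX^j\\
&\le C2^j\ell d_j+Ld_j\int_0^\tau|Z|dt+\int_0^\tau\theta^jZdB,
\end{align*}
where $0\le\theta^j\le d_j$. The sets $\{v^j<Y\le v^{j+1}\}$ cover $[0,\tau_\ell]$, as one sees by taking the largest $j$ with $v^j_t<Y_t$. Moreover,
\[
\sum_{j=0}^Jd_j\le C\ell,\qquad\sum_{j=0}^J2^j\ell d_j\le C\mathcal E,\qquad\text{where }\mathcal E:=\ell^2(D/\ell)^{(2-\beta)^+}.
\]
Write $W_t=\int_0^t|Z_s|^2ds$. Summing over $j$, we obtain
\[
W_\tau\le C\mathcal E+C\ell W_\tau^{1/2}+C\Big|\int_0^\tau\theta ZdB\Big|,\qquad|\theta|\le C\ell .
\]
Take $\tau=\tau_\ell\wedge\inf\{t:W_t\ge N\}$. The Burkholder--Davis--Gundy (BDG) inequality gives
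\[
\|W_\tau\|_{L^n(P)}\le C\mathcal E+C\ell\|W_\tau\|_{L^n(P)}^{1/2}.
\]
Since $\ell^2\le\mathcal E$, it follows that $\|W_\tau\|_{L^n(P)}\le C\mathcal E$. We let $N\to\infty$ and take the supremum over $P$.
\end{proof}

It remains to bound the total drift.

\begin{lemma}\label{lem-drift}
Under {\bf (H4)}, we have $\int_0^t\phi^+(s,Y_s)ds\le C\sup_{s\le t}m_s^{\bar q}$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Lemma \ref{lem-bar} gives $\phi^+(s,Y_s)\le Cm_s^q$, which proves the bound with exponent $q$. Now assume {\bf (H5)}. If $\phi\le0$ everywhere, there is nothing to prove. Otherwise fix a positive integer $y_0$ with $b:=\phi(y_0)>0$.

Let $t<T$, $u=(T-t)/2$ and $y\ge y_0+bT$. Let $w$ start from $w_t=y-bu$, with slope $b$ on $[t,t+u]$ and slope $\phi(y)$ on $[t+u,T]$. Then $\dot w\le\phi(w)$ and $w_T\ge u\phi(y)$. Lemma \ref{lem-one}, applied to $Y-w$ with $\kappa=1$, gives
\[
Y_t-y+bu\le\E_t\big[(\xi-u\phi(y))^+\big]\le m_t^p\,(u\phi(y))^{1-p}.
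\]
By continuity, the inequality between the outer terms holds q.s.\ for all such $(t,y)$ at once. When $Y_t\ge y_0+bT$, we may therefore take $y=Y_t$. In all cases,
\[
\phi(Y_t)\le\phi(y_0+bT)+b^{-1/(p-1)}\Big(\frac{2m_t}{T-t}\Big)^{p'} .
\]
With $\ell=\sup_{s\le t}m_s\ge1$, the two pointwise bounds give
\[
\int_0^t\phi^+(Y_s)ds\le C+C\int_0^\infty\min\{\ell^q,(\ell/s)^{p'}\}ds=C+Cp\,\ell^{1+q/p}.
\]
This proves the bound with exponent $1+q/p$. By {\bf (H4)}, the constant depends on $f$ only through $y_0$ and $b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-est}]
The bound for $Y$ follows from Lemma \ref{lem-bar} and \eqref{weak}. Next, suppose that for some $\gamma\ge2$,
\begin{equation}\label{gamma}
\Big\|\int_0^{\tau_\ell}|Z_t|^2dt\Big\|_n\le C_n\ell^\gamma\quad\text{for all }\ell\ge m_0,\ n\ge1 .
\end{equation}
Put $\ell_i=2^im_0$. We split according to the events $\{\ell_i/2<m^*\le\ell_i\}$, on which $\tau_{\ell_i}=T$. By H\"older's inequality and \eqref{weak}, for every $\vartheta\in(0,1)$,
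\[
\|Z\|_{H^r}^r\le\sum_{i\ge0}\E\Big[\Big(\int_0^{\tau_{\ell_i}}|Z_t|^2dt\Big)^{r/2}\one_{\{m^*>\ell_i/2\}}\Big]\le C\sum_{i\ge0}\ell_i^{\gamma r/2}2^{-ip\vartheta}.
\]
Therefore $\|Z\|_{H^r}\le Cm_0^{\gamma/2}$ whenever $r<2p/\gamma$.

If $p>2$, we use Lemma \ref{lem-layer} with $\beta\in(2,p)$ and $D=\ell+\int_0^T\phi(t,C_0\ell)dt<\infty$. This gives \eqref{gamma} with $\gamma=2$ and completes the proof of (i). If $p\le2$ and {\bf (H4)} holds, Lemma \ref{lem-drift} allows $D=C\ell^{\bar q}$. Then \eqref{gamma} holds with $\gamma=2+(\bar q-1)(2-\beta)\le2\bar q$, and we choose $\beta$ close to $p$. This proves the bound for $Z$ in (ii).

Finally, \eqref{GBSDE} at $t=0$ and \eqref{fphi} imply
\[
|K_T|+\int_0^T\phi^-(t,Y_t)dt\le2C_0m^*+\int_0^T\phi^+(t,Y_t)dt+\int_0^T(h_t+L|Z_t|)dt+\Big|\int_0^TZ_tdB_t\Big| .
\]
The second term on the right is at most $C(m^*)^{\bar q}$, and $p/\bar q\le\zeta(p,\bar q)$. By \eqref{weak} and the BDG inequality, the right side has $\|\cdot\|_r$ at most $Cm_0^{\bar q}$ for $r<p/\bar q$. Another use of \eqref{fphi} gives the bound for $\int_0^T|f(t,Y_t,Z_t)|dt$.
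\end{proof}

\subsection{Existence and uniqueness}

\begin{proof}[\bf Proof of Theorem \ref{thm-ex}]
Uniqueness was shown in Remark \ref{rem-uniq}. Let $f_n(t,\cdot,z)$ be the piecewise linear interpolation of $f(t,\cdot,z)$ on $\frac1n\mathbb Z\cap[-n,n]$, extended by constants, and define $\phi_n$ from $\phi$ in the same way. Then $f_n$ is Lipschitz, and $|f_n-f|\le\varpi_N(1/n)$ for $|y|\le N$ and integers $N\le n$. Since $\phi_n(t,y)\le\phi(t,y+1)$ for $y\ge0$, the functions $f_n$ satisfy {\bf (H2)}--{\bf (H4)} with the same $h$ and with constants independent of $n$. Condition {\bf (H5)} is preserved too, with the same pair $(y_0,b)$ in Lemma \ref{lem-drift} once $n\ge y_0$.

Let $(Y^n,Z^n,K^n)$ be the solution for $(\xi,f_n)$ given by Theorem \ref{thm-lip}. Fix $1<\alpha<\alpha'<p/\bar q$, and put
\[
\Xi_n=\Big(\int_0^T|Z^n_t|^2dt\Big)^{1/2}+|K^n_T|+\int_0^T|f_n(t,Y^n_t,Z^n_t)|dt .
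\]
By Lemma \ref{lem-bar} and Theorem \ref{thm-est}, $|Y^n|\le C_0m^*$ and $\sup_n\|\Xi_n\|_{\alpha'}<\infty$.

For integers $k\ge n>N$, set $U=Y^n-Y^k$, $V=Z^n-Z^k$ and $g=f_n(\cdot,Y^n,Z^n)-f_k(\cdot,Y^k,Z^k)$. The process $g^0=\one_{\{U>0\}}(g-L|V|)^+$ is at most $|g|$. By {\bf (H2)}, it is at most $2\varpi_{N+1}(1/n)$ if $M:=\sup_t(|Y^n_t|\vee|Y^k_t|)\le N+1$. Hence
\[
\int_0^Tg^0_sds\le\eta:=2T\varpi_{N+1}(1/n)+\big((M-N)^+\wedge1\big)\int_0^T|g_s|ds .
\]
Here $\eta\in L^\alpha_G(\Omega_T)$, and
\[
\|\eta\|_\alpha\le2T\varpi_{N+1}(1/n)+C\cpc(C_0m^*>N)^{1/\alpha-1/\alpha'} .
\]
Lemma \ref{lem-one}, applied to $U$ and in the same way to $-U$, gives $|U_t|\le C\E_t[\eta^\alpha]^{1/\alpha}$. Let $n\to\infty$ and then $N\to\infty$. By Lemma \ref{lem-cond}(iii), $\sup_t|U_t|\to0$ in capacity. Since $\|m^*\|_{\alpha'}<\infty$, the sequence $Y^n$ converges in $S_G^\alpha(0,T)$ to some $Y$.

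It\^o's formula gives
\[
\us^2\int_0^T|V_t|^2dt\le2\sup_t|U_t|\,(\Xi_n+\Xi_k)+2\Big|\int_0^TU_tV_tdB_t\Big| .
\]
By the BDG and Cauchy--Schwarz inequalities, $\|V\|_{H^\alpha}^2\le C\|U\|_{S^\alpha}\|\Xi_n+\Xi_k\|_\alpha$. So $Z^n$ converges in $H_G^\alpha(0,T)$ to some $Z$. On $\{C_0m^*\le N\}$, we have
\[
\int_0^T|f_n(t,Y^n_t,Z^n_t)-f(t,Y_t,Z_t)|dt\le T\varpi_N\Big(\frac1n\Big)+T\varpi_N\Big(\sup_t|Y^n_t-Y_t|\Big)+L\int_0^T|Z^n_t-Z_t|dt .
\]
Thus $K^n$ converges uniformly in time, in capacity, to
\[
K_t:=Y_t-Y_0+\int_0^tf(s,Y_s,Z_s)ds-\int_0^tZ_sdB_s .
\]
The bound on $\|\Xi_n\|_{\alpha'}$ improves this to $\|K^n-K\|_{S^\alpha}\to0$. Hence $K$ is a non-increasing $G$-martingale with $K_T\in L^\alpha_G(\Omega_T)$, and $(Y,Z,K)$ is a solution.
\end{proof}

\section{Optimality of the exponents}\label{sec4}

In this section, we show that the exponents for $Z$ and $K$ cannot be increased. All generators are now smooth functions $f(y)$ that vanish on $(-\infty,0]$ and satisfy $f'\le\mu$ for some $\mu\ge0$. They satisfy {\bf (H1)}--{\bf (H3)} with $h=0$.

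For such $f$, every bounded terminal value in $L^1_G(\Omega_T)$ has a unique solution. Indeed, Theorem \ref{thm-lip} applies to $f(y\wedge N)$, and Lemma \ref{lem-one} bounds the corresponding $Y$ independently of $N$.

\begin{definition}
Let $0\le\xi\in L^1_G(\Omega_T)$ and $r>0$. We say that \emph{the $r$-th moment of $K$ blows up} for $(\xi,f)$ if both of the following hold.
\begin{enumerate}
\item[(i)] There are bounded $\xi^n\in L^1_G(\Omega_T)$ with $0\le\xi^n\uparrow\xi$ whose solutions satisfy $E_{P_0}[|K^n_T|^r]\to\infty$.
\item[(ii)] If there is a solution with terminal value $\xi$, then $E_{P_0}[|K_T|^r]=\infty$.
\end{enumerate}
Blow-up for $Z$ is defined in the same way, with $(\int_0^T|Z_t|^2dt)^{1/2}$ in place of $|K_T|$.
\end{definition}

When $\xi\in L^p_G(\Omega_T)$, blow-up excludes every a priori bound by a locally bounded function of the $L^p_G$ norm of the terminal value, even a bound depending on $f$. If the moments of $K$ blow up for all $r>1$, then \eqref{GBSDE} has no solution. For a non-decreasing function $\Gamma:[0,\infty)\to[1,\infty)$, put
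\[
q(\Gamma):=\limsup_{y\to\infty}\frac{\log\Gamma(y)}{\log y}\in[0,\infty].
\]

\begin{theorem}\label{thm-sharp}
Let $p,q\in(1,\infty)$. In each of the following cases, there are a smooth function $f\le0$ vanishing on $(-\infty,0]$ and a terminal value $\xi\ge0$ with the stated properties.
\begin{enumerate}
\item[(i)] Let $q(\Gamma)\ge q$ and $\mu>0$. Then $f'\le\mu$, $|f(y)|\le\Gamma(|y|)$ and $\xi\in L^p_G(\Omega_T)$. The $r$-th moment of $K$ blows up for all $r>p/q$, and that of $Z$ for all $r>\zeta(p,q)$.
\item[(ii)] Let $q(\Gamma)\ge q$. Then $f'\le0$, $|f(y)|\le\Gamma(|y|)$ and $\xi\in L^p_G(\Omega_T)$. The $r$-th moment of $K$ blows up for all $r>p/q_*$, and that of $Z$ for all $r>\zeta(p,q_*)$.
\item[(iii)] Let $q(\Gamma)=\infty$. Then $f'\le0$, $|f(y)|\le\Gamma(|y|)$ and $\xi\in\bigcap_{\alpha\ge1}L^\alpha_G(\Omega_T)$. The $r$-th moment of $K$ blows up for all $r>0$.
\item[(iv)] With no growth bound imposed, $f'\le0$ and $\xi\in L^2_G(\Omega_T)$. The $r$-th moment of $Z$ blows up for all $r>0$.
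\end{enumerate}
In particular, \eqref{GBSDE} has no solution in case (i) if $q\ge p$, in case (ii) if $q_*\ge p$, and in case (iii).
\end{theorem}

For $\Gamma(y)=1+y^q$, parts (i) and (ii) match Theorems \ref{thm-est}(ii) and \ref{thm-ex}. Part (iv) shows that the restriction $p>2$ in Theorem \ref{thm-est}(i) is necessary. We prepare the proof by treating a generator with a single steep step.

\subsection{A generator with one step}

\begin{proposition}\label{prop-step}
Let $p>1$, $a,c>0$, $0<\Delta\le T$ and $t_0=T-\Delta$. Put
\begin{equation}\label{param}
R_*=a+c\Delta,\qquad\varepsilon_*=\frac{a^p}{20pR_*^{p-1}},\qquad I=\frac{a^p}{40p\os^2}\int_a^{R_*}x^{1-p}dx .
\end{equation}
Suppose that $f$ is smooth and
\begin{equation}\label{step}
-c\le f\le0\ \text{ on }[a,a+\varepsilon_*],\qquad f=-c\ \text{ on }[a+\varepsilon_*,a+p'R_*],\qquad\Delta|f(a)|\le\varepsilon_* .
\end{equation}
Then there are a bounded $\xi\in L^1_G(\Omega_T)$ with $\xi\ge a$, bounded adapted processes $Y,Z$, and a continuous non-increasing $G$-martingale $K$ that satisfy \eqref{GBSDE} on $[t_0,T]$, such that
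\begin{enumerate}
\item[(i)] $K_{t_0}-K_T\ge c\Delta/2$, $P_0$-a.s.;
\item[(ii)] $P_0\big(\int_{t_0}^T|Z_t|^2dt\ge I/4\,\big|\,\F_{t_0}\big)\ge1/3$;
\item[(iii)] $E_P[\xi^p|\F_{t_0}]\le(2a)^p$ for every $P\in\Pc$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1: the forward equation.} For $t\in[t_0,T]$, let
\[
Q_t=\frac{\qv_t-\qv_{t_0}-\us^2(t-t_0)}{\os^2-\us^2}.
\]
Then $0\le dQ\le dt$ and $d\qv=\us^2(dt-dQ)+\os^2dQ$. Define
\[
R_t=a+c(T-t),\qquad\varepsilon_t=\frac{a^p}{20pR_t^{p-1}},\qquad\nu_t=\Big(\frac{c}{2\os^2\varepsilon_t}\Big)^{1/2},\qquad\Theta_t=\int_{t_0}^t\nu_sdB_s .
\]
Note that $\varepsilon_{t_0}=\varepsilon_*$ and $0\le\dot\varepsilon_t\le c/20$. The oscillating process $O_t=\varepsilon_t(3+\sin\Theta_t)$ satisfies
\[
dO_t=\underline b_t(dt-dQ_t)+\overline b_tdQ_t+\varepsilon_t\nu_t\cos\Theta_t\,dB_t .
\]
Here $\underline b_t=\dot\varepsilon_t(3+\sin\Theta_t)-\frac12\us^2\varepsilon_t\nu_t^2\sin\Theta_t$, and $\overline b_t$ is the same expression with $\os$ in place of $\us$. Both are bounded in absolute value by $c/5+c/4\le c/2$.

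Set
\[
\varphi(x)=-f\big(a+(x^+\wedge\varepsilon_*)\big),\qquad\bar x_t=\frac{R_t}{p-1},\qquad\Sigma(t,x)=\big(x\wedge(\bar x_t-x)\big)^+ .
\]
By \eqref{step}, $\varphi$ is Lipschitz, $0\le\varphi\le c$, and $\varphi(x)=-f(a+x)$ for $0\le x\le p'R_*$. Let $0<\delta\le2\varepsilon_*/(3c)$, to be fixed in Step 4, and put $\rho_t=(1-Q_t/\delta)^+$. We define $X$ and $Z$ by $X_{t_0}=3\varepsilon_*$ and
\begin{equation}\label{forward}
\begin{aligned}
dX_t&=\rho_t\underline b_t(dt-dQ_t)+\varphi(X_t)dQ_t+Z_tdB_t,\\
Z_t&=\rho_t\varepsilon_t\nu_t\cos\Theta_t+\delta^{-2}(Q_t-\delta)^+\Sigma(t,X_t).
\end{aligned}
\end{equation}
Since $0\le Q\le T$, this is a $G$-SDE for $(Q,\Theta,X)$ with bounded Lipschitz coefficients. It has a unique solution in $M^2_G$, see \cite{P19}.

{\bf Step 2: the backward equation.} Let $S=\inf\{t\ge t_0:Q_t\ge\delta\}\wedge T$. On $[t_0,S]$ we have $dX=\rho\,dO+(\varphi(X)-\rho\overline b)dQ$. Integration by parts gives
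\[
X_t=\rho_tO_t+\int_{t_0}^tO_s\,d(-\rho_s)+\int_{t_0}^t\big(\varphi(X_s)-\rho_s\overline b_s\big)dQ_s .
\]
The first two terms form an average of values in $[2\varepsilon_*,4\varepsilon_t]$. The third has absolute value at most $3c\delta/2\le\varepsilon_*$. Therefore
\begin{equation}\label{before}
\varepsilon_*\le X_t\le5\varepsilon_t<\bar x_t\quad\text{and}\quad\varphi(X_t)=c,\qquad t_0\le t\le S .
\end{equation}
On $(S,T]$ we have $\rho=0$ and $dX=\varphi(X)dQ+ZdB$, and $Z_t=0$ unless $0<X_t<\bar x_t$. So $X$ is non-decreasing on every interval on which it is negative, and it grows at rate at most $c$ while it exceeds $\bar x_{t_0}$. It follows that
\[
0\le X_t\le\bar x_{t_0}+c\Delta\le p'R_*,\qquad t_0\le t\le T .
\]
Now put
\[
Y=a+X,\qquad\xi=Y_T,\qquad K_t=-\int_{t_0}^t\big(\varphi(X_s)-\rho_s\underline b_s\big)(ds-dQ_s).
\]
The integrand $\varphi(X)-\rho\underline b$ is at least $c/2$ before $S$ and non-negative after $S$. Hence $K$ has the form \eqref{Kform} with $\eta=(\varphi(X)-\rho\underline b)/(\os^2-\us^2)\ge0$, and is a non-increasing $G$-martingale. Equation \eqref{forward} reads $dY=-f(Y)dt+ZdB+dK$, which is \eqref{GBSDE}.

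{\bf Step 3: proof of (i) and (ii).} Under $P_0$ we have $Q=0$ and $S=T$, which gives (i). Moreover,
\[
|Z_t|^2=\frac{c\varepsilon_t}{2\os^2}\cos^2\Theta_t,\qquad\int_{t_0}^T\frac{c\varepsilon_t}{2\os^2}dt=I .
\]
Under $P_0$, the process $\Theta$ is centered Gaussian and independent of $\F_{t_0}$, so $E_{P_0}[\cos^2\Theta_t]\ge1/2$. Thus $\int_{t_0}^T|Z_t|^2dt$ is independent of $\F_{t_0}$, takes values in $[0,I]$, and has mean at least $I/2$. This implies (ii).

{\bf Step 4: proof of (iii).} We replace $(x+R_t)^p$, for $x\le\bar x_t$, by its tangent through the origin:
\[
\Psi(t,x)=\begin{cases}p(p'R_t)^{p-1}x,&x\le\bar x_t,\\ (x+R_t)^p,&x\ge\bar x_t .\end{cases}
\]
The function $\Psi$ is $C^1$, and $\partial_x\Psi$ is locally Lipschitz. For $x\ge0$, direct computation gives
\[
\Psi(t,x)\ge x^p,\qquad\partial_t\Psi=-c\min\{x/\bar x_t,1\}\,\partial_x\Psi\le0 .
\]
Since $(p')^{p-1}\le e$, we have $\partial_x\Psi\le epR_t^{p-1}\le epR_*^{p-1}$ for $x\le\bar x_t$. For $0\le x\le\bar x_t$, the number $\varphi(x)-cx/\bar x_t$ is at most $\varphi(0)+\mathrm{Lip}(\varphi)x$, and also at most $c(\bar x_t-x)/\bar x_t$. For $x\ge\bar x_t$, we have $\partial_t\Psi+\varphi\,\partial_x\Psi\le0$. Consequently,
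\begin{equation}\label{lyap}
\partial_t\Psi+\varphi\,\partial_x\Psi\le epR_*^{p-1}\varphi(0)+\Lambda\Sigma(t,x),\qquad x\ge0,
\end{equation}
with a constant $\Lambda$ independent of $\delta$.

Fix $P\in\Pc$ and apply It\^o's formula to $\Psi(t,X_t)$ on $[S,T]$. There is no second-order term. Indeed, the second $x$-derivatives of mollifications of $\Psi$ are locally uniformly bounded, and they tend to $0$ on the open set $\{x<\bar x_t\}$, which contains $(t,X_t)$ whenever $Z_t\ne0$. By \eqref{before} and \eqref{step},
\[
\Psi(S,X_S)\le\frac{5e}{20}a^p,\qquad epR_*^{p-1}\varphi(0)\Delta\le\frac e{20}a^p .
\]
Since $\partial_t\Psi\,dt\le\partial_t\Psi\,dQ$, we deduce from \eqref{lyap} that
\begin{equation}\label{moment}
E_P[X_T^p|\F_{t_0}]\le\frac{6e}{20}a^p+\Lambda E_P\Big[\int_S^T\Sigma(t,X_t)dQ_t\,\Big|\,\F_{t_0}\Big].
\end{equation}
The integral $\int_S^TZdB=X_T-X_S-\int_S^T\varphi(X)dQ$ has absolute value at most $2p'R_*$. Hence
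\[
E_P\Big[\int_S^T|Z_t|^2dt\,\Big|\,\F_{t_0}\Big]\le(2p'R_*/\us)^2 .
\]
We always have $\Sigma\le p'R_*$, and $\Sigma(t,X_t)\le\delta|Z_t|$ when $Q_t\ge2\delta$. Thus
\[
\int_S^T\Sigma(t,X_t)dQ_t\le\delta p'R_*+\delta\int_S^T|Z_t|dt .
\]
The last term of \eqref{moment} is therefore at most $C\delta$, with $C$ independent of $\delta$ and $P$. As $6e<20$, we can fix $\delta$ so that $E_P[X_T^p|\F_{t_0}]\le a^p$ for all $P\in\Pc$. Minkowski's inequality gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm-sharp}}
The next lemma combines infinitely many steps. The path on $[0,T/2]$ selects the step to be used.

\begin{lemma}\label{lem-glue}
Suppose that $f$ satisfies \eqref{step} for each member of a sequence of parameters $(p_k,a_k,c_k,\Delta_k)$, $k\ge1$, with $a_k\ge1$ and $\Delta_k\le T/2$. Let $I_k$ be given by \eqref{param}, and put $\pi_k=\frac12(2^{k+1}a_k)^{-p_k}$. Then there are bounded $\xi^n\in L^1_G(\Omega_T)$ with $0\le\xi^n\uparrow\xi$ such that:
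\begin{enumerate}
\item[(i)] $\xi\in L^\alpha_G(\Omega_T)$ whenever $1\le\alpha\le p_k$ for all large $k$;
\item[(ii)] every solution with terminal value $\xi$, or $\xi^n$ with $n\ge k$, satisfies for all $r>0$
\begin{equation}\label{lower}
E_{P_0}[|K_T|^r]\ge\pi_k\Big(\frac{c_k\Delta_k}2\Big)^r,\qquad E_{P_0}\Big[\Big(\int_0^T|Z_t|^2dt\Big)^{r/2}\Big]\ge\frac{\pi_k}3\Big(\frac{I_k}4\Big)^{r/2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sum_k2\pi_k<1$, there are Lipschitz functions $\psi_k:\R\to[0,1]$ with disjoint supports such that
\[
P_0(\psi_k(B_{T/2})=1)\ge\pi_k,\qquad E_{P_0}[\psi_k(B_{T/2})]<2\pi_k .
\]
Let $N=\qv_{T/2}-\us^2T/2\ge0$. As $j\to\infty$, the variables $\psi_k(B_{T/2})(1-jN)^+\in L^1_G(\Omega_{T/2})$ decrease to $\psi_k(B_{T/2})\one_{\{N=0\}}$. Under any $P\in\Pc$, we can write $B=W_{\qv}$ with a Brownian motion $W$ on an extension of the space. On $\{N=0\}$ we have $B_{T/2}=W_{\us^2T/2}$, so the limit has $P$-expectation at most $E_{P_0}[\psi_k(B_{T/2})]$. By Theorem \ref{thm-rep}, we can choose $j_k$ such that $\chi_k:=\psi_k(B_{T/2})(1-j_kN)^+$ satisfies
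\[
\E[\chi_k]\le2\pi_k,\qquad P_0(\chi_k=1)\ge\pi_k .
\]

Let $\xi_k$ be the terminal value of Proposition \ref{prop-step} for the $k$-th set of parameters. Put $\xi^n=\sum_{k\le n}\chi_k\xi_k$ and $\xi=\sum_k\chi_k\xi_k$. Conditioning on $\F_{T-\Delta_k}$ under each $P$, we find
\[
\|\chi_k\xi_k\|_{p_k}\le(2\pi_k)^{1/p_k}\,2a_k=2^{-k},
\]
which proves (i). On $A_k=\{\chi_k=1\}\in\F_{T/2}$, both $\xi$ and $\xi^n$, $n\ge k$, are equal to $\xi_k$. By Remark \ref{rem-uniq}, on $[T-\Delta_k,T]\times A_k$ the process $Z$ and the increments of $K$ are those of Proposition \ref{prop-step}. Parts (i) and (ii) of that proposition give \eqref{lower}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-sharp}]
By Lemma \ref{lem-glue}, it suffices to choose $f$ and the parameters so that the relevant right side of \eqref{lower} tends to infinity. Write $\varepsilon_{*,k}$ and $R_{*,k}$ for the numbers in \eqref{param}, and put $b_k=a_k+p_k'R_{*,k}$ and $b_0=c_0=0$. We choose the parameters inductively, always with
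\begin{equation}\label{common}
a_k\ge2^{k^2},\qquad a_k>b_{k-1},\qquad c_k\ge c_{k-1},\qquad\Delta_k\le T/2 .
\end{equation}
The smooth function $f$ vanishes on $(-\infty,0]$, is non-increasing on each $[a_k,a_k+\varepsilon_{*,k}]$, and equals $-c_k$ on $[a_k+\varepsilon_{*,k},b_k]$. On the gaps $[b_{k-1},a_k]$, we use one of two rules.
\begin{enumerate}
\item[(A)] We require $a_k>b_{k-1}+2c_{k-1}/\mu$, and let $f$ go from $-c_{k-1}$ to $0$ with $0\le f'\le\mu$.
\item[(B)] We require $\Delta_kc_{k-1}\le\varepsilon_{*,k}$, and let $f=-c_{k-1}$.
\end{enumerate}
Under either rule, \eqref{step} holds for every $k$, and $-c_k\le f\le0$ on $[a_k,a_{k+1}]$. Rule (A) gives $f'\le\mu$ on $\R$, and rule (B) gives $f'\le0$.

For (i)--(iii), we first fix numbers $p_k>1$ and $1<s_k<q_k<q(\Gamma)$, and set
\[
c_k=a_k^{q_k},\qquad\Delta_k=a_k^{s_k-q_k},\qquad\text{so that}\quad c_k\Delta_k=a_k^{s_k}.
\]
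There are arbitrarily large $a_k$ with $\Gamma(a_k)\ge a_k^{q_k}$, and such a choice ensures $|f(y)|\le\Gamma(|y|)$. Condition \eqref{common} and the requirement in (A) hold once $a_k$ is large. Moreover,
\[
\frac{\varepsilon_{*,k}}{\Delta_k}\ge\frac{2^{1-p_k}}{20p_k}\,a_k^{p_k+q_k-s_kp_k}.
\]
So the requirement in (B) also holds for large $a_k$, provided that $s_k<1+q_k/p_k$. The first lower bound in \eqref{lower} becomes
\begin{equation}\label{Klower}
2^{-1-r-(k+1)p_k}\,a_k^{rs_k-p_k}.
\end{equation}

\emph{Cases (i) and (ii).} Take $p_k=p$ and $q_k\uparrow q$ with $1<q_k<q$. In case (i), use rule (A), with $s_k\to s:=q$. In case (ii), use rule (B), with $s_k<\min\{q_k,1+q_k/p\}$ and $s_k\to s:=q_*$. Since $a_k\ge2^{k^2}$, the quantity \eqref{Klower} tends to infinity for every $r>p/s$.

For $Z$, let $0<u\le c_k\Delta_k$. Then $\int_{a_k}^{R_{*,k}}x^{1-p}dx\ge u(a_k+u)^{1-p}$. Taking $u=a_k$ if $p\ge2$, and $u=a_k^{s_k}$ if $p<2$, we obtain
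\[
I_k\ge C^{-1}a_k^{2+(s_k-1)(2-p)^+},
\]
with $C$ independent of $k$. Hence $\pi_kI_k^{r/2}\to\infty$ for every $r>\zeta(p,s)$.

\emph{Case (iii).} Use rule (B), with $p_k=k+1$, $s_k=p_k^2$ and $q_k=p_k^3$. Then $\xi$ belongs to every $L^\alpha_G(\Omega_T)$, and \eqref{Klower} tends to infinity for every $r>0$.

\emph{Case (iv).} Use rule (B), with $p_k=2$. Choose $a_k$ as in \eqref{common}, and prescribe the product $c_k\Delta_k=a_k\exp(a_k^k)$. This determines $\varepsilon_{*,k}$. Then take $\Delta_k$ so small that the remaining conditions in \eqref{common} and (B) hold. We have
\[
I_k=\frac{a_k^2}{80\os^2}\log\big(1+\exp(a_k^k)\big)\ge\frac{a_k^{k+2}}{80\os^2},\qquad\pi_k\ge\frac1{8a_k^4}.
\]
Thus $\pi_kI_k^{r/2}\to\infty$ for every $r>0$.
\end{proof}

\section{Applications}\label{sec5}

We return to the control problem of \cite{Tang25}, with $d=1$ and $g^{ij}=0$. Let $U\subset\R^m$ be compact, and let $u\in M^2_G(0,T;\R^m)$ take values in $U$. Let $X$ be the corresponding state process. It solves a controlled $G$-SDE with a deterministic initial value and with coefficients that are continuous in time and Lipschitz in the state and the control. In particular, $X\in M^p_G(0,T;\R^n)$ for every $p$. Given an aggregator $F$, the backward semigroup is defined by $\mathbb G_{0,T}[\xi]=Y_0$, where $(Y,Z,K)$ solves \eqref{GBSDE} with
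\begin{equation}\label{agg}
f(t,y,z)=F(t,X_t,y,z,u_t).
\end{equation}

Let $\mathcal C_\Gamma$ be the class of continuous functions $F(t,x,y,z,u)$ with the following properties, each uniform in the remaining variables. The function $F$ is Lipschitz in $(x,z)$, has a finite modulus of continuity in $u$, and is uniformly continuous in $y$ on bounded sets. For some $\mu>0$, the function $F-\mu y$ is non-increasing in $y$. Finally, for some constant $C$,
\[
|F(t,x,y,z,u)-F(t,x,0,z,u)|\le C\,\Gamma(|y|).
\]
These correspond to assumptions (B1)--(B4) of \cite{Tang25}, where $\Gamma(y)=1+y$. Uniform continuity in $y$ has been localized, because its global form already implies linear growth.

\begin{corollary}
Let $\Gamma:[0,\infty)\to[1,\infty)$ be non-decreasing, and consider \eqref{GBSDE} with generator \eqref{agg}.
\begin{enumerate}
\item[(i)] There is a solution in $\mathfrak S^2_G(0,T)$ for all $F\in\mathcal C_\Gamma$ and $\xi\in\bigcup_{\epsilon>0}L_G^{2+\epsilon}(\Omega_T)$ if and only if $q(\Gamma)\le1$.
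\item[(ii)] There is a solution for all $F\in\mathcal C_\Gamma$ and $\xi\in\bigcup_{\epsilon>0}L_G^{2+\epsilon}(\Omega_T)$ if and only if $q(\Gamma)\le2$.
\item[(iii)] There is a solution for all $F\in\mathcal C_\Gamma$ and $\xi\in\bigcap_{\alpha\ge1}L^\alpha_G(\Omega_T)$ if and only if $q(\Gamma)<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $(y,z)$, the process \eqref{agg} is quasi-continuous and bounded by $C(1+|X_t|)$. It belongs to every $M^p_G(0,T)$, since by \cite{HWZ16} this space consists of the progressively measurable processes that have a quasi-continuous version and a uniformly integrable $p$-th power. Fix $u_0\in U$. For $\xi\in L^p_G(\Omega_T)$, conditions {\bf (H1)}--{\bf (H3)} hold with
\[
f_0(t,y)=F(t,0,y,0,u_0)-F(t,0,0,0,u_0),\qquad h_t=C(1+|X_t|),
\]
and {\bf (H4)} holds for every $q>\max\{1,q(\Gamma)\}$. Theorem \ref{thm-ex} gives the three sufficiency statements.

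Conversely, the generators of Theorem \ref{thm-sharp}(i) and (iii) belong to $\mathcal C_\Gamma$. If $q(\Gamma)>1$, use part (i) of that theorem with a finite $q\in(1,q(\Gamma)]$ and $2<p<2q$. Then no solution has $K_T\in L^2_G(\Omega_T)$. If $q(\Gamma)>2$, use the same part with a finite $p=q\in(2,q(\Gamma)]$. Then there is no solution. If $q(\Gamma)=\infty$, use part (iii).
\end{proof}

\begin{remark}
The comparison theorem of \cite{Tang25} is stated for solutions in $\mathfrak S^2_G(0,T)$. If the backward semigroup is to keep its domain and its solutions are to stay in that space, (B4) can be relaxed only by a factor $|y|^{o(1)}$. If solutions in any $\mathfrak S_G^\alpha(0,T)$, $\alpha>1$, are accepted, the exact limit is growth $|y|^{2+o(1)}$. These limits concern the semigroup on its full domain. Our terminal values are path dependent, and we do not claim a counterexample for Lipschitz terminal costs $\Phi(X_T)$ or for the associated HJB equation.
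\end{remark}

\appendix
\section{Appendix: Auxiliary estimates}

Here we prove the two lemmas of Section \ref{sec2}.

\begin{proof}[\bf Proof of Lemma \ref{lem-cond}]
Put $X'=X-\E_t[X]$, so that $\E_t[X']=0$. For $0\le\psi\in L_{ip}(\Omega_t)$, we have $E_P[\psi X']\le\E[\psi\,\E_t[X']]=0$. This proves (i).

For (ii), consider $\Lambda(P',\psi)=E_{P'}[X'+\psi]-E_P[\psi]$ on $\Pc\times L_{ip}(\Omega_t)$. It is affine in each variable and continuous in $P'$. For every $\psi$,
\[
\max_{P'\in\Pc}\Lambda(P',\psi)=\E[\psi]-E_P[\psi]\ge0 .
\]
Since $\Pc$ is convex and compact, the minimax theorem \cite{Fan53} gives $P'\in\Pc$ with $\Lambda(P',\psi)\ge0$ for all $\psi$. As $L_{ip}(\Omega_t)$ is a vector space, this forces $P'=P$ on $\F_t$ and $E_{P'}[X']\ge0$. By (i), $E_{P'}[X']=0$.

For (iii), part (i) and the tower property show that $\E_s[X]$ is a supermartingale under each $P\in\Pc$. So the maximal inequality holds whenever $X\ge0$ and the paths are continuous. For $X\in L_{ip}(\Omega_T)$, they are continuous by construction. In general, choose $X_n\in L_{ip}(\Omega_T)$ with $\|X_n-X\|_1\le4^{-n}$, and note that
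\[
|\E_s[X_{n+1}]-\E_s[X_n]|\le\E_s[|X_{n+1}-X_n|].
\]
By the maximal inequality and the Borel--Cantelli lemma, $\E_s[X_n]$ converges uniformly in $s$, q.s. The limit is the required version.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem-one}]
Fix $P\in\Pc$. By Lemma \ref{lem-cond}(ii) with $X=K_T-K_t$, there is $P'\in\Pc$ that agrees with $P$ on $\F_t$ and under which $K$ is constant on $[t,T]$. We work under $P'$. Multiplying $U$, $V$, $g^0$ and $dK'$ by $e^{\mu(s-t)}$, we may assume $\mu=0$ at the cost of a factor $e^{\mu T}$.

Put $\theta=L\us^{-2}\operatorname{sgn}(V)$. Tanaka's formula and $dK'\le0$ give
\[
dU_s^+\ge-g_s^0ds+\one_{\{U_s>0\}}V_s\big(dB_s-\theta_sd\qv_s\big).
\]
The density $D=\exp(\int_t^T\theta_sdB_s-\frac12\int_t^T\theta_s^2d\qv_s)$ has conditional moments of every order, bounded by constants depending only on the order and on $L,T,G$. Under $D\cdot P'$, the last term above is a local martingale, and $\sup_s|U_s|$ is integrable by H\"older's inequality. Localization gives
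\[
U_t^+\le E_{P'}\Big[D\Big(U_T^++\int_t^Tg^0_sds\Big)\,\Big|\,\F_t\Big].
\]
By H\"older's inequality and Lemma \ref{lem-cond}(i), we get $U_t\le C\E_t[\eta^\kappa]^{1/\kappa}$ on $A$, $P'$-a.s. Both sides are $\F_t$-measurable, so this also holds $P$-a.s. If $\mu=L=0$, then $D=1$ and H\"older's inequality is not needed.
\end{proof}

\end{document}
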